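# Exogenous Demand Uncertainty Decouples Endogenous Sources: Sharp Error Bounds for Weakly Coupled Multistage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Multistage stochastic programs with both endogenous and exogenous uncertainty are usually written on a composite scenario tree whose size is exponential in the number $n$ of endogenous sources. We show that, in weakly coupled programs, exogenous demand uncertainty reduces the error made by discarding this product structure. We assume that the sources are independent and make bounded contributions to $m$ shared constraints per stage, that violations carry linear penalties, and that shared decisions are continuous after the first stage. Each later right-hand side contains a discrete demand that is independent of all other uncertainty and is revealed in its own stage.

Fix $m$, the horizon and positive penalties. For every choice of demand distributions, we prove that the worst-case gap of the fluid relaxation, a model of size linear in $n$, is $\Theta(1+\sqrt n\,Q(\sqrt n))$. Here $Q(h)$ is the largest probability that any demand assigns to an interval of length $h$. The gap thus falls from order $\sqrt n$ under known demand to a constant when demand is spread evenly over a range proportional to $n$. No nondegeneracy, uniqueness or homogeneity is required, and a sequential re-solving policy attains the bound. For demands with $K\le\sqrt n$ equally likely, widely spaced values, we also show that no polynomial-time algorithm improves the order of the error by a computable vanishing factor unless FPT = W[1].

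**Keywords:** Multistage stochastic programming; endogenous uncertainty; exogenous uncertainty; weakly coupled systems; fluid relaxation; concentration function.

## 1 Introduction

A company that develops oilfields or installs new processes faces two kinds of uncertainty. Technical parameters, such as reserves and yields, are *endogenous*: they become known only after an investment in their source. Market parameters, such as prices and demands, are *exogenous*: they become known as time passes.

Building on Goel and Grossmann (2006), Apap and Grossmann (2017) represented both kinds on a composite scenario tree, which holds one copy of the exogenous tree for each combination of endogenous outcomes. With $n$ sources, $M$ outcomes per source and $S_X$ exogenous scenarios, this gives $M^nS_X$ scenarios. They removed redundant non-anticipativity constraints, a problem also studied by Boland et al. (2016). They then applied a sequential heuristic and Lagrangean decomposition to instances with one or two uncertain sources. These techniques leave the factor $M^n$ in place, and the two solution methods have no a priori error bound.

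When the sources interact only through a few shared constraints, the factor $M^n$ can be removed by averaging those constraints over the endogenous outcomes. This is the fluid, or Lagrangean, relaxation of a weakly coupled dynamic program (Whittle, 1988; Adelman and Mersereau, 2008). Brown and Zhang (2022), the closest work to ours, extended it to projects that share an exogenous signal and proved asymptotic optimality. The general guarantee for fluid policies is a total loss of $O(\sqrt n)$ (Brown and Smith, 2020; Brown and Zhang, 2025). The relaxation can really be in error by this much (Yan et al., 2025).

Better rates have required further structure. Zhang and Frazier (2021) and Gast et al. (2024) obtained bounded loss when the fluid solution is nondegenerate. Yan et al. (2025) obtained polylogarithmic loss for identical bandit arms with a unique fluid solution, and reported that degeneracy is common. Seguret et al. (2021) obtained the analogue of bounded loss when the coupling cost has a Lipschitz gradient, which excludes capacity constraints and piecewise-linear recourse. For the average-reward setting, which we do not consider, see Hong et al. (2026).

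It is natural to view exogenous uncertainty as one more difficulty on top of these. We prove that uncertainty in demand has the opposite effect on the decoupling error. We work under the assumptions of section 3: independent sources with bounded loads, penalized shared constraints, independent demands, and no shared integer decisions after the first stage. Our contributions are the following.

1. We bound the gap of the relaxation, and the loss of an explicit policy, by $O(1+\sqrt n\,Q(\sqrt n))$. The constant is an explicit polynomial in $m$ and the horizon, times the penalties. It does not depend on the profits, the internal structure of the sources or the price process (Theorem 1).
2. For fixed $m$, horizon and positive penalties, we show that this is the exact order of the worst-case gap for every prescribed family of demand distributions (Theorem 2).
3. For demands with $K\le\sqrt n$ equally likely, widely spaced values, we show that the order is optimal among polynomial-time algorithms, under a standard complexity assumption (Theorem 3).

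To our knowledge, no earlier result gives a loss independent of $n$ for arbitrary heterogeneous sources with nonsmooth coupling under a condition on the demand distributions alone.

Section 2 explains the mechanism. Sections 3 and 4 introduce the notation and the models. Section 5 states three curvature properties, and section 6 uses them to analyze the policy. Section 7 gives an example and the lower bounds. Proofs are in the Appendix.

## 2 Background

### 2.1 Decoupling under Endogenous Uncertainty

The total load of $n$ independent sources fluctuates around its mean by about $\sqrt n$. The fluid relaxation ignores this fluctuation. Doing so is harmless where the value function is affine, but costs order $\sqrt n$ at a kink. Optimal plans often lie at kinks, because a planner who knows the demand builds just enough expected supply to meet it. Perturbing the data in advance does not help, since the plan follows the kink (section 7.1).

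### 2.2 Smoothing under Exogenous Uncertainty

Random right-hand sides are known to smooth two-stage expected recourse functions (Birge and Louveaux, 2011). Dispersed right-hand sides also improve convex approximations of integer recourse (Romeijnders et al., 2016), and random perturbations stabilize online optimization (Kalai and Vempala, 2005). We use the same principle.

Two obstacles arise in our setting. First, the planner acts after seeing each demand and can make the current constraint bind exactly, so the penalties themselves are not smoothed. Second, the future load of a source is an arbitrary function of future demands, so it cannot be treated as an independent disturbance. We overcome both by bounding the curvature of the *optimal value* under all bounded adapted perturbations. We then expose only a few sources at a time and let the others re-optimize around them.

## 3 Definitions and Notation

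Decisions are made at stages $t=0,\dots,T$, with $T\ge1$. Stage $t$ has a set $\mathcal K_t$ of $m\ge1$ shared constraints. We write $\mathcal K=\mathcal K_1\cup\dots\cup\mathcal K_T$ and $z^+=\max\{z,0\}$.

### 3.1 Exogenous Uncertainty

There are two exogenous inputs, both finitely supported and unaffected by decisions.

- The *market process* $\xi=(\xi_1,\dots,\xi_T)$ has an arbitrary joint distribution.
- The *demands* $\eta_k$, $k\in\mathcal K$, are independent of one another and of $\xi$.

At stage $t$, the planner observes $\xi_t$ and $\eta_k$, $k\in\mathcal K_t$, before acting. We set $\eta_k=0$ for $k\in\mathcal K_0$. A demand may be constant, and it may equally represent a capacity or a budget. A process is *adapted* if its stage-$t$ components depend only on the exogenous observations through stage $t$.

The concentration function of $\eta_k$ is

$$Q_k(h)=\max_{y\in\mathbb R}\ \Pr(y\le\eta_k<y+h).$$

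It is nondecreasing, and $Q_k(dh)\le d\,Q_k(h)$ for every positive integer $d$. We put $Q=\max_{k\in\mathcal K}Q_k$.

### 3.2 Endogenous Uncertainty

Each source $i=1,\dots,n$ has a finite set of states and a given initial state. At stage $t$, the planner observes its state $s$ and chooses an action $\alpha$ from a nonempty finite set. The source then

- earns a profit $r_{i,t}(s,\alpha)$,
- places a load $a_{i,k}(s,\alpha)\in[-1,1]$ on each constraint $k\in\mathcal K_t$, and
- moves to state $s'$ with probability $P_{i,t}(s'\mid s,\alpha)$.

The action sets, profits, loads and transition probabilities may depend on $\xi_1,\dots,\xi_t$, but not on the demands. Given the history and the actions, the transitions are independent of one another and of future exogenous outcomes. The bound on the loads fixes the unit in which demand is measured.

Decision-dependent observation is a special case. Let the state record the past decisions for source $i$ and, once revealed, its parameter $\theta_i$. The first investment then triggers a draw of $\theta_i$, which affects loads and profits from the time it is revealed. Lead times, gradual resolution and decision-dependent probabilities fit in the same way. In the convention of Apap and Grossmann (2017), stage $t$ combines the recourse decisions of period $t$ with the here-and-now decisions of period $t+1$.

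### 3.3 Shared Decisions and Constraints

The planner also chooses shared decisions $v_t$, such as flows, inventories and capacity expansions, with linear profit $c_tv_t$. They satisfy linear constraints

$$B_t\,(v_0,\dots,v_t)\le e_t,\qquad t=0,\dots,T. \tag{1}$$

Whenever the earlier constraints hold, the feasible set for $v_t$ is assumed nonempty and bounded. Components of $v_0$ may be integer. All later shared decisions are continuous.

Constraint $k\in\mathcal K_t$ reads $\sum_i a_{i,k}+g_k(v_0,\dots,v_t)\le\eta_k$, where $g_k$ is affine. The data $B_t$, $e_t$, $c_t$ and $g_k$ may depend on $\xi_1,\dots,\xi_t$, so a correlated component of demand can be placed in $g_k$.

A violation costs $\Lambda_k\ge0$ per unit, as when a shortfall is bought from a competitor. A two-sided linear penalty has the same form after a linear term is moved into the profits. Hard constraints are treated in section 6.3. Our bounds use the quantities

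$$\bar\Lambda=\sum_{k\in\mathcal K_0\cup\mathcal K}\Lambda_k,\qquad \Gamma(h)=\sum_{k\in\mathcal K}\Lambda_kQ_k(h).$$

## 4 Models

### 4.1 Composite Model

A policy chooses the actions $\alpha_{i,t}$ and the shared decisions from everything observed so far, subject to (1). It may randomize. The problem is

**(MSSP)**

$$\phi^*=\max\ \mathbb E\sum_{t=0}^T\Big[\sum_i r_{i,t}(s_{i,t},\alpha_{i,t})+c_tv_t-\sum_{k\in\mathcal K_t}\Lambda_k\Big(\sum_i a_{i,k}(s_{i,t},\alpha_{i,t})+g_k(v)-\eta_k\Big)^+\Big].$$

Its deterministic equivalent is written on the composite tree.

### 4.2 Additive Model

The fluid relaxation uses the exogenous tree alone. Its variables are adapted shared decisions $v_t$ and adapted weights $p_{i,t}(s,\alpha)\ge0$. A weight represents the probability of a state and an action, given the exogenous history. A dot denotes summation over $(s,\alpha)$.

**(ADD)**

$$\phi_A=\max\ \mathbb E\sum_{t=0}^T\Big[\sum_i r_{i,t}\cdot p_{i,t}+c_tv_t-\sum_{k\in\mathcal K_t}\Lambda_k\Big(\sum_i a_{i,k}\cdot p_{i,t}+g_k(v)-\eta_k\Big)^+\Big]$$

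subject to (1) and

$$\sum_\alpha p_{i,t}(s,\alpha)=\mu_{i,t}(s),\qquad \mu_{i,t+1}(s')=\sum_{s,\alpha}P_{i,t}(s'\mid s,\alpha)\,p_{i,t}(s,\alpha). \tag{2}$$

Here $\mu_{i,0}$ is the point mass at the initial state. Apart from any integer components of $v_0$, this is a purely exogenous multistage linear program, with no conditional non-anticipativity constraints. We call it additive because its size at each exogenous node is the sum of the sizes of the sources.

**Proposition 1.** $\phi^*\le\phi_A$.

*Proof.* This is standard. See Appendix section A.1.

## 5 Curvature Properties

### 5.1 Adapted Perturbations

The first property concerns a general exogenous program. Let $X(\xi)$ be a polytope for each path of $\xi$, and suppose that some adapted $x=(x_1,\dots,x_T)$ satisfies $x\in X(\xi)$ on every path. Let $c(x,\xi)$ and $\ell_k(x,\xi)$ be affine in $x$. For an adapted perturbation $u=(u_k)_{k\in\mathcal K}$, define

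$$W(u)=\max_{x\text{ adapted},\ x\in X(\xi)}\mathbb E\Big[c(x,\xi)-\sum_{k\in\mathcal K}\Lambda_k\big(\ell_k(x,\xi)+u_k-\eta_k\big)^+\Big].$$

The function $W$ is concave. Its second difference is

$$\Delta W(u)=2W(0)-W(u)-W(-u).$$

**Property 1.** Let $u$ be adapted, with $|u_k|\le h$ for all $k$.

(a) If $u$ vanishes outside a single constraint $k$, then $\Delta W(u)\le\Lambda_k\,h\,Q_k(h)$.

(b) In general, $\Delta W(u)\le mT\,h\,\Gamma(h)$.

*Proof.* See Appendix section A.2.

The perturbation $u_k$ may depend on $\eta_k$ itself in any way, and the dimension of $x$ does not enter the bound.

### 5.2 Fictitious Demand

A demand may be dispersed at scale $\sqrt n$ and still have large atoms. To use its dispersion, we add noise for planning purposes only.

Fix an integer $\rho\ge1$. Let $\zeta_k$, $k\in\mathcal K$, be independent of one another and of everything else. Each is uniform on the $\rho$ unit-spaced points from $-(\rho-1)/2$ to $(\rho-1)/2$. Let (ADD$_\rho$) be the additive model with demands $\eta_k+\zeta_k$, and let $\phi_{A,\rho}$ be its value. For $\rho=1$ this is (ADD).

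**Property 2.**

(a) For every positive integer $d$, the concentration function of $\eta_k+\zeta_k$ at $d$ is at most $d\,Q_k(\rho)/\rho$.

(b) $\phi_{A,\rho}\ge\phi_A-\tfrac14(\rho-1)\,\Gamma(\rho)$.

*Proof.* See Appendix section A.3.

### 5.3 Exposing a Few Sources

Fix a stage $t<T$, the market history through $t$, and feasible shared decisions $v=(v_0,\dots,v_t)$. Let $\mu=(\mu_1,\dots,\mu_n)$ be distributions of the states at stage $t+1$. Define $\Phi_t(\mu,v)$ as the optimal conditional value of stages $t+1,\dots,T$ of (ADD$_\rho$), started from these data.

This function is concave in its continuous arguments and does not depend on past demands. We set $\Phi_T=0$ and

$$\kappa=\frac{mT\,\Gamma(\rho)}{\rho}.$$

**Property 3.** Let $I$ be a set of $d$ sources. Let $\mu'$ be a random vector of distributions with $\mathbb E\mu'=\mu$ and $\mu_i'=\mu_i$ for $i\notin I$. Then

$$\mathbb E\,\Phi_t(\mu',v)\ge\Phi_t(\mu,v)-\kappa d^2.$$

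*Proof.* See Appendix section A.4.

This property controls both the rounding of fractional investments and the arrival of endogenous information.

## 6 Solution Method

### 6.1 Sequential Re-solving Algorithm

At stage $t$, the current states are known. Let $q_i$ be a distribution on the actions available to source $i$, and let $\mu_i(q_i)$ be the resulting distribution of its next state. Let $f_t(q,v)$ be the stage-$t$ term in the objective of (ADD), evaluated at $q$ and at the observed demands. We call source $i$ *fractional* if $q_i$ is not a point mass.

For $t=0,\dots,T$, the policy performs the following steps.

**Step 1:** Maximize $f_t(q,v)+\Phi_t(\mu(q),v)$ over $q$ and feasible $v_t$. This is an additive model with the true current demands and with fictitious noise in later demands only.

**Step 2:** While more than $m$ sources are fractional, repeat the following.

- **Step 2a:** Let $I$ be the first $2m$ fractional sources, or all of them if there are fewer.
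- **Step 2b:** Form the polytope of distributions $(q_i')_{i\in I}$ that give the same total expected load as $(q_i)_{i\in I}$ on every constraint in $\mathcal K_t$.
- **Step 2c:** Write $(q_i)_{i\in I}$ as a convex combination of vertices of this polytope. Replace it by a vertex drawn with the corresponding probabilities.

**Step 3:** Draw the actions independently from the $q_i$, and implement them together with $v_t$.

Step 2 applies the Shapley–Folkman argument for separable programs (Aubin and Ekeland, 1976) in small random batches. It preserves only the $m$ current loads. Preserving the expected load at every future exogenous node could leave all the sources fractional.

### 6.2 Performance Guarantee

Let $\phi^\rho$ be the expected profit of this policy in (MSSP).

**Theorem 1.** Under the assumptions of section 3, for every integer $\rho\ge1$ we have $\phi^\rho\le\phi^*\le\phi_A$ and

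$$\phi_A-\phi^\rho\ \le\ \frac{\sqrt m}{2}\,\bar\Lambda+\Big(\frac{\rho-1}{4}+\frac{5m^2T^2n}{\rho}\Big)\Gamma(\rho). \tag{3}$$

In particular, for $\rho=\lceil\sqrt n\rceil$,

$$\phi_A-\phi^\rho\ \le\ \frac{\sqrt m}{2}\,\bar\Lambda+11\,m^2T^2\sqrt n\;\Gamma(\sqrt n). \tag{4}$$

If $m$ and $T$ are fixed, the data are rational and listed explicitly, and $v_0$ is continuous, then the policy runs in expected polynomial time for $\rho\le\lceil\sqrt n\rceil$.

*Proof.* See Appendix section A.5.

Suppose, for example, that no demand gives probability more than $1/\sigma$ to a unit interval. Then no fictitious noise is needed. With $\rho=1$, the loss is at most

$$\bar\Lambda\Big(\frac{\sqrt m}{2}+5m^2T^2\,\frac n\sigma\Big).$$

When $\sigma$ is proportional to $n$, this bound is independent of the number of sources. That scaling corresponds to a fixed percentage error in the demand forecast of a growing system.

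### 6.3 Continuous Decisions and Hard Constraints

The bound does not depend on the number of states or actions, so it also covers sources with continuous or mixed-integer decisions.

**Proposition 2.** Allow arbitrary state and action sets, with bounded profits and finitely supported transitions. Use finitely supported weights in (ADD), and replace maxima by suprema. Then $\phi_A-\phi^*$ is nonnegative and at most the right-hand side of (3).

*Proof.* See Appendix section A.6.

Hard resource limits, such as a limit on drilling rigs, reduce to the penalized case.

**Proposition 3.** Suppose that there are no shared decisions, that every capacity $\eta_k-g_k$ is nonnegative, and that every load lies in $\{0\}\cup[\delta,1]$ for some $\delta>0$. Suppose also that every state has an action with zero loads, and that the total profit of a source always lies in $[-R,R]$. Set $\Lambda_k=2R/\delta$.

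Then there is a policy that never violates a shared constraint and whose loss, against the best such policy, is at most the right-hand side of (3) plus $2Rm(T+1)$.

*Proof.* See Appendix section A.7.

This includes finite-horizon heterogeneous restless bandits with a random upper limit on the number of active arms.

## 7 Example and Lower Bounds

### 7.1 Motivating Example

There are $n$ prospects, with $n$ even. At stage 0, each can be appraised at cost $1/4$, and appraisal succeeds with probability $1/2$. At stage 1, a successful prospect can supply one unit. The price is $1/2$ or $3/2$ with equal probabilities. Supply above the demand $b$ carries a penalty of 2 per unit.

First let $b\in\{1,\dots,n/2\}$ be known in advance. The additive model appraises $2b$ prospects and has value $b/2$. In the true problem, appraising $x$ prospects gives $G\sim\mathrm{Bin}(x,1/2)$ successes and expected profit

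$$\mathbb E\min\{G,b\}-\frac x4=\frac b2-\frac12\,\mathbb E|G-b|.$$

If $x<b$, then $\mathbb E|G-b|\ge b/2$. If $x\ge b$, then $\mathbb E|G-b|\ge\mathbb E|G-x/2|\ge\frac12\sqrt{b/3}$, by symmetry and inequality (8) of the Appendix. The gap is therefore at least $\frac14\sqrt{b/3}$ for every $b$. Price uncertainty has not reduced it.

Now draw $b$ uniformly from $\{1,\dots,n/2\}$, independently of the price. If $b$ is announced before appraisal, the expected gap is still $\Omega(\sqrt n)$. If it is announced after appraisal, Theorem 1 applies with $\rho=1$, $\bar\Lambda=2$ and $\Gamma(1)=4/n$. The gap is then at most 21 for every $n$. The improvement comes from demand that is still unresolved when the investment is made.

### 7.2 A Matching Bound for Every Demand Distribution

**Theorem 2.** For any $n$, $m$, $T$, penalties and finitely supported demand distributions, there is an instance of the form in section 3 with these data and

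$$\phi_A-\phi^*\ \ge\ \frac14\sum_{k\in\mathcal K_0}\Lambda_k+\frac1{13}\sqrt n\;\Gamma(\sqrt n).$$

Consequently, for fixed $m$, $T$ and positive penalties, the worst-case gap is $\Theta(1+\sqrt n\,Q(\sqrt n))$, with constants that do not depend on the demand distributions.

*Proof.* See Appendix section A.8.

**Table 1.** Worst-case gap for fixed $m$, $T$ and positive penalties.

| Distribution of each demand | Order of the gap |
|---|---|
| Constant | $\sqrt n$ |
| $K$ equally likely values, at least $\sqrt n$ apart | $1+\sqrt n/K$ |
| Uniform on $\sigma$ consecutive integers | $1+\min\{\sqrt n,\ n/\sigma\}$ |
| Uniform on $\Omega(n)$ consecutive integers | $1$ |

### 7.3 A Limit for All Efficient Algorithms

Theorem 2 concerns one relaxation. The next result shows that no efficient method improves the second row of Table 1 in the worst case, in the range $K\le\sqrt n$ where $\sqrt n/K$ is the leading term.

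**Theorem 3.** Let $K=K(n)\le n$ be a positive integer computable in time polynomial in $n$. Consider explicitly listed instances with $T=m=1$, unit penalties, no shared decisions, and a demand uniform on $\{0,n,\dots,(K-1)n\}$.

(a) If a polynomial-time algorithm estimates $\phi^*$ within $n^{1/2-\gamma}/K$ for some fixed $\gamma>0$, then P = NP.

(b) If a polynomial-time algorithm estimates $\phi^*$ within $\varepsilon(n)\sqrt n/K$ for some computable rational sequence $\varepsilon(n)\to0$, then FPT = W[1].

*Proof.* See Appendix section A.9.

This is a statement about these particular demands. We do not claim computational optimality for every demand distribution.

## 8 Conclusions

In weakly coupled multistage programs, the error made by decoupling the endogenous sources is governed by the concentration of the exogenous demands at scale $\sqrt n$. We determined its worst-case order for every family of independent discrete demands and gave a policy that attains it. When the demands are spread evenly over a range proportional to $n$, a model of size linear in $n$ replaces the composite tree with a loss that does not grow with $n$.

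The method keeps the exogenous tree, enlarged by a factor of at most $\rho^{mT}$, so its running time is polynomial only for fixed $m$ and $T$. We have not optimized the factor $m^2T^2$, and the guarantee is informative mainly when there are many sources. Our analysis does not cover correlated sources, or shared integer decisions after the first stage, such as a late platform installation.

## A Appendix

### A.1 Proof of Proposition 1

A randomized policy is a mixture of deterministic ones, so consider a deterministic policy. Condition on the entire exogenous path. Let $p_{i,t}(s,\alpha)$ be the conditional probability of $(s_{i,t},\alpha_{i,t})=(s,\alpha)$, and replace $v_t$ by its conditional mean.

The policy is non-anticipative and does not influence the exogenous path, so these quantities are adapted. They satisfy (2) by the transition rule and (1) by linearity. The vector $v_0$ is unchanged. Expected linear profits are preserved, and expected penalties do not increase, by Jensen's inequality. ■

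### A.2 Proof of Property 1

**(a)** Let $k\in\mathcal K_\tau$, and let $x^*$ attain $W(0)$. Let $G$ denote all exogenous observations through stage $\tau$ except $\eta_k$. Then $x_1^*,\dots,x_{\tau-1}^*$ are functions of $G$. Also, $\eta_k$ is independent of $G$ and the later observations taken together.

For each value of $G$ and each real $y$, consider the following conditional problem. Fix the decisions before stage $\tau$ at $x^*$, set $u=0$, replace $\eta_k$ by $y$, and optimize the decisions from stage $\tau$ onward, non-anticipatively. Let $V_G(y)$ be its optimal value.

Its feasible set does not depend on $y$. It is nonempty because it contains a continuation of $x^*$. The objective is jointly concave and piecewise linear in $y$ and the decisions, with slope in $y$ between $0$ and $\Lambda_k$. Hence $V_G$ is concave and piecewise linear, with slopes in $[0,\Lambda_k]$.

Since the law of the later observations does not depend on $\eta_k$,

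$$W(0)\le\mathbb E\,V_G(\eta_k).$$

In the problem perturbed by $\pm u$, the number $\eta_k\mp u_k$ is known at stage $\tau$. We may follow $x^*$ before that stage and then use an optimal continuation for this number. Therefore

$$W(\pm u)\ge\mathbb E\,V_G(\eta_k\mp u_k).$$

Let $V_G$ have breakpoints $y_l$, at which its slope falls by $\nu_l\ge0$. These depend only on $G$, and $\sum_l\nu_l\le\Lambda_k$. For $|z|\le h$,

$$2V_G(y)-V_G(y+z)-V_G(y-z)=\sum_l\nu_l\big(|z|-|y-y_l|\big)^+\le\sum_l\nu_l\big(h-|y-y_l|\big)^+.$$

The last expression does not involve $z$, so it applies with $y=\eta_k$ and $z=u_k$ however $u_k$ depends on $\eta_k$. For every fixed $y'$,

$$\mathbb E\big(h-|\eta_k-y'|\big)^+=\int_{y'-h}^{y'}\Pr(w\le\eta_k<w+h)\,dw\le h\,Q_k(h).$$

Conditioning on $G$ and summing over the breakpoints proves (a).

**(b)** Let $D\le mT$ be the number of constraints, and let $u^{(k)}$ keep only component $k$ of $u$. Then $u$ is the average of the $D$ perturbations $Du^{(k)}$. The function $\Delta W$ is convex, so (a) gives

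$$\Delta W(u)\le\frac1D\sum_k\Lambda_k\,Dh\,Q_k(Dh)\le Dh\sum_k\Lambda_kQ_k(h).\qquad■$$

### A.3 Proof of Property 2

**(a)** As $z$ ranges over the support of $\zeta_k$, the intervals $[y-z,\,y-z+1)$ partition an interval of length $\rho$. Hence $\Pr(y\le\eta_k+\zeta_k<y+1)\le Q_k(\rho)/\rho$. An interval of length $d$ is a union of $d$ unit intervals.

**(b)** We add the fictitious noise to one constraint at a time. Consider the step for constraint $k$. Fix the stage-0 decisions at an optimum of the current model. Include $\zeta_k$ in the market process, revealed at the stage of constraint $k$.

The resulting program has the form of section 5.1, and $W(0)$ is at least the value of the current model. Let $u_k=\zeta_k$, with all other components zero. Reversing the sign of $\zeta_k$ preserves the exogenous distribution and all other data, so $W(u)=W(-u)$. Property 1(a), with $h=(\rho-1)/2$, gives

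$$W(-u)\ge W(0)-\tfrac14(\rho-1)\Lambda_kQ_k(\rho).$$

The left side is the value when the demand is $\eta_k+\zeta_k$ and both summands are observed. Take an optimal solution and average it over the conditional law of the two summands given their sum, holding all other exogenous variables fixed.

The averaged solution is feasible by convexity, and it is adapted when only the sum is observed. Its objective is no smaller, by concavity. So this step lowers the value by at most $\frac14(\rho-1)\Lambda_kQ_k(\rho)$. Summing over $k$ proves (b). ■

### A.4 Proof of Property 3

Take an optimal solution for $\Phi_t(\mu,v)$, with weights $p^*$. For each $i\in I$, define a local rule as follows. At an exogenous node of stage $\tau$ and in state $s$, choose action $\alpha$ with probability

$$\frac{p^*_{i,\tau}(s,\alpha)}{\sum_{\alpha'}p^*_{i,\tau}(s,\alpha')}.$$

If the denominator is zero, choose any fixed available action.

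Started from any distribution $\mu_i'$, this rule generates weights that satisfy (2) and are linear in $\mu_i'$. Started from $\mu_i$, it reproduces $p_i^*$. Let $J(\mu')$ be the resulting expected profit of the sources in $I$, and let $u(\mu')$ be their total load process. Both are linear in $\mu'$. For each value of $\mu'$, the process $u(\mu')$ is adapted and satisfies $|u_k(\mu')|\le d$.

Delete the sources in $I$ from the model. Let $W$ be the value function of the remaining sources and shared decisions under an added load. This is a program of the form in section 5.1, with at most $T$ stages and with demands $\eta_k+\zeta_k$. Properties 1(b) and 2(a) give

$$\Delta W(u(\mu'))\le mT\,d\sum_{k\in\mathcal K}\Lambda_k\frac{d\,Q_k(\rho)}{\rho}=\kappa d^2. \tag{5}$$

Using the local rules for $I$ and optimizing everything else shows that

$$\Phi_t(\mu',v)\ge J(\mu')+W(u(\mu')).$$

At $\mu'=\mu$ equality holds, because the rules came from an optimal solution. Write $u=u(\mu')$, and let $\mathbb E$ denote expectation over $\mu'$ only. By linearity,

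$$\Phi_t(\mu,v)-\mathbb E\,\Phi_t(\mu',v)\le W(\mathbb Eu)-\mathbb E\,W(u).$$

Two applications of concavity give

$$W(\mathbb Eu)\le2W(0)-W(-\mathbb Eu)\le2W(0)-\mathbb E\,W(-u).$$

The loss is therefore at most $\mathbb E\,\Delta W(u)$, and (5) completes the proof. ■

### A.5 Proof of Theorem 1

The policy is admissible, so $\phi^\rho\le\phi^*\le\phi_A$ by Proposition 1. Let $U_t$ be the optimal value in Step 1, so that $U_0=\phi_{A,\rho}$. Let $F_t$ be the realized profit of stage $t$, net of penalties. We first condition on the history at the start of Step 1.

*Loss in Step 2.* The polytope in Step 2b is defined by nonnegativity and $|I|+m$ equations. A vertex has at most $|I|+m$ positive entries. Every source has at least one, so at most $m$ sources of $I$ remain fractional. After $j$ rounds, at most $\max\{m,\,n-jm\}$ sources are fractional. There are therefore at most $n/m$ rounds.

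Each round preserves $q$ in conditional expectation and preserves the current total loads exactly. It thus preserves the expectation of $f_t$. By Property 3 with $d\le2m$, it lowers the expectation of $\Phi_t(\mu(q),v)$ by at most $4m^2\kappa$. The total loss in Step 2 is at most $4mn\kappa$.

*Current loss in Step 3.* Condition also on the final $q$. Sampling preserves expected linear profits. It changes the load on each current constraint by a random variable $Z$ with mean zero and variance at most $m$. Since $(z+Z)^+\le z^++Z^+$ and $\mathbb EZ^+=\frac12\mathbb E|Z|\le\frac12\sqrt m$, the expected penalty rises by at most $\frac12\sqrt m\sum_{k\in\mathcal K_t}\Lambda_k$.

*Future loss in Step 3.* Let $t<T$. Given $q$, the next states are independent, with laws $\mu_i(q_i)$. Let $\hat\mu_i$ be the point mass at the realized next state of source $i$. As in Lindeberg's replacement argument, replace $\mu_i(q_i)$ by $\hat\mu_i$ for one source at a time. Conditional on the earlier replacements, Property 3 applies with $d=1$. The total expected loss is at most $n\kappa$.

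We have $4mn+n\le5mn$ and $\Phi_T=0$. Taking full expectations, the three estimates give

$$\mathbb E\big[F_t+\Phi_t(\hat\mu,v)\big]\ge\mathbb EU_t-\frac{\sqrt m}{2}\sum_{k\in\mathcal K_t}\Lambda_k-5mn\kappa\,\mathbf 1[t<T]. \tag{6}$$

*Passing to the next stage.* Let $t<T$. Fix the history, including the next states but not the next exogenous observations. Write $U_{t+1}(\xi_{t+1},y)$ for the value of Step 1 when the current demand vector is $y$. All variables of this problem are continuous, so it is concave in $y$.

Let $\eta$ and $\zeta$ denote the vectors for stage $t+1$. The dynamic programming recursion for (ADD$_\rho$), followed by Jensen's inequality for the independent mean-zero vector $\zeta$, gives

$$\Phi_t(\hat\mu,v)=\mathbb E\,U_{t+1}(\xi_{t+1},\eta+\zeta)\le\mathbb E\,U_{t+1}(\xi_{t+1},\eta). \tag{7}$$

The right side is the conditional expectation of $U_{t+1}$ under the policy. Combining (6) and (7) and summing over $t$ yields

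$$\phi^\rho\ge\phi_{A,\rho}-\frac{\sqrt m}{2}\bar\Lambda-5mTn\kappa.$$

Property 2(b) and the definition of $\kappa$ now give (3).

For $\rho=\lceil\sqrt n\rceil$, we have $\rho-1\le\sqrt n$, $n/\rho\le\sqrt n$ and $\Gamma(\rho)\le2\Gamma(\sqrt n)$. Since $2(\frac14+5m^2T^2)\le11m^2T^2$, inequality (4) follows.

*Running time.* Step 1 is a linear program on a tree with at most $S_X\rho^{mT}$ leaves, where $S_X$ is the number of paths of $(\xi,\eta)$. Its size is polynomial when $m$ and $T$ are fixed. Step 2c is a Carathéodory decomposition in an explicit rational polytope, which takes polynomial time.

Encoding lengths do not build up over the rounds. Each batch contains the fractional sources left by the preceding batch. Its prescribed load is therefore the original load of all sources processed so far, minus the loads of those whose actions are already fixed. Finally, sampling with rational probabilities takes expected polynomial time. ■

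### A.6 Proof of Proposition 2

A deterministic policy visits finitely many states and actions, so the proof of Proposition 1 still applies.

Now take any feasible solution of (ADD). For each source, stage and market history, keep only the states and actions that have positive weight under some demand history. There are finitely many. By (2) and the independence of demands and market, every state reachable through a retained action is retained and has a retained action.

The result is a finite instance in which the given solution is feasible. Every policy for it is also a policy for the original instance. Apply Theorem 1 to the finite instance, and take the supremum over solutions of (ADD). ■

### A.7 Proof of Proposition 3

Run the policy of section 6.1 on a virtual copy of the penalized system. Each real source follows its virtual copy until it is *dropped*. From then on, the real source takes actions with zero loads, and its virtual copy is continued by simulation. The virtual system has the law analyzed in Theorem 1.

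At each stage, examine the constraints in turn before acting. While a constraint would be violated, drop a source with positive load on it. This ends with the constraint satisfied, because its capacity is nonnegative. Dropping a source never raises another load.

Real loads never exceed virtual loads. If the virtual excess on constraint $k$ is $E_k\ge0$, at most $E_k/\delta+1$ sources are dropped for it. Each drop lowers total profit by at most $2R$. The loss is thus at most $\Lambda_kE_k+2R$, and the first term is the penalty already charged to the virtual system.

The real policy therefore earns at least $\phi^\rho-2Rm(T+1)$ in expectation. Any policy that respects the hard constraints pays no penalty, and so earns at most $\phi_A$. ■

### A.8 Proof of Theorem 2

Let $S_d$ be a sum of $d\ge1$ independent uniform signs. Hölder's inequality and $\mathbb ES_d^4\le3d^2$ give

$$\mathbb E|S_d|\ge\frac{(\mathbb ES_d^2)^{3/2}}{(\mathbb ES_d^4)^{1/2}}\ge\sqrt{d/3}. \tag{8}$$

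The instance has no shared decisions and a constant market process.

At stage 0, source 1 chooses $\alpha\in\{0,1\}^{\mathcal K_0}$. It places load $\alpha_k$ on constraint $k$ and earns $\sum_k\Lambda_k\alpha_k/2$. The other sources have zero profit and load, and $g_k=-1/2$. Every action has net profit zero. The additive model can take mean load $1/2$ on each constraint and earn $\frac14\sum_{k\in\mathcal K_0}\Lambda_k$.

After stage 0, whatever the action, each source reveals an independent uniform sign $\theta_i$. It places load $\theta_i$ on every later constraint, and there are no further profits or choices.

For $k\in\mathcal K$, let the constant $g_k$ be the midpoint of an interval of length $\sqrt n/2$ that contains $\eta_k$ with probability $Q_k(\sqrt n/2)$. This probability is at least $Q_k(\sqrt n)/2$.

Put $z=g_k-\eta_k$. Given the demand, the additive model pays $\Lambda_kz^+$, while the true expected penalty is $\Lambda_k\mathbb E(S_n+z)^+$. By symmetry of $S_n$,

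$$\mathbb E(S_n+z)^+-z^+=\tfrac12\,\mathbb E\big(|S_n|-|z|\big)^+.$$

This is always nonnegative. On the chosen interval $|z|\le\sqrt n/4$, so by (8) it is at least $\frac12(3^{-1/2}-\frac14)\sqrt n$ there. Constraint $k$ thus adds at least

$$\tfrac14\big(3^{-1/2}-\tfrac14\big)\sqrt n\,\Lambda_kQ_k(\sqrt n)\ \ge\ \tfrac1{13}\sqrt n\,\Lambda_kQ_k(\sqrt n)$$

to the gap. Summing proves the lower bound. For fixed positive penalties, $\Gamma$ and $Q$ agree up to constant factors, so (4) gives the matching upper bound. ■

### A.9 Proof of Theorem 3

Deciding whether a graph has a clique of size $h$ is NP-hard (Karp, 1972), and it is W[1]-hard with parameter $h$ (Downey and Fellows, 1995). Assume $h\ge2$ and that the graph has an edge. Label its vertices by distinct nonzero vectors of $\mathbb F_2^{\ell}$, with $\ell$ as small as possible.

*Construction.* Let $N$ be a positive integer, chosen below. For each pair $\{j,j'\}\subseteq\{1,\dots,h\}$, create $N$ sources. Then $n=N\binom h2$, and each index $j$ belongs to $L=(h-1)N=2n/h$ sources.

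At stage 0, a source for $\{j,j'\}$ chooses an edge. It *names* one endpoint for $j$ and the other for $j'$. It then reveals an independent uniform sign $\theta_i$.

The market outcome is a uniform pair $(j,x)\in\{1,\dots,h\}\times\mathbb F_2^\ell$. A source is *active* if it has named, for $j$, a vertex $u$ with $\langle u,x\rangle=1$. At stage 1, an active source has load $\theta_i$. All other loads, all profits and all $g_k$ are zero. The instance has size polynomial in $n$ and the size of the graph.

The total load is at most $n$, so a penalty occurs only when the demand is zero. Let $w=w(j,x)$ be the number of active sources divided by $L$. The expected penalty is $C/K$, where

$$C=\mathbb E\,\psi(Lw),\qquad\psi(d)=\mathbb E\,S_d^+,\qquad\psi(0)=0.$$

For $e\ge1$, the formula for the mean absolute value of a simple random walk gives $\psi(2e-1)=\psi(2e)=e\binom{2e}{e}4^{-e}$. Wallis' inequalities state that

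$$\big(\pi(e+\tfrac12)\big)^{-1/2}\le\binom{2e}{e}4^{-e}\le(\pi e)^{-1/2}.$$

They place $\psi(2e)$ between $\sqrt{(e-1/2)/\pi}$ and $\sqrt{e/\pi}$. Hence $|\psi(d)-\sqrt{d/2\pi}|\le\frac12$ for all $d\ge0$, and

$$\Big|C-\sqrt{L/2\pi}\;\mathbb E\sqrt w\Big|\le\tfrac12. \tag{9}$$

*If there is a clique.* Assign its vertices to the indices, and let all sources name them accordingly. Then $w$ is $0$ or $1$ with equal probabilities, so $\mathbb E\sqrt w=\frac12$.

*If there is no clique.* Fix any stage-0 decisions. Suppose that for every $j$, some vertex $u_j$ is named for $j$ by more than $L-N/2$ sources. Among the $N$ sources for any pair $\{j,j'\}$, one then names both $u_j$ and $u_{j'}$. The $u_j$ would form a clique.

So there is an index $j$ for which the fraction $\beta_u$ of its $L$ sources naming $u$ is at most $1-1/(2h)$ for every vertex $u$. For distinct nonzero $u$, the bits $\langle u,x\rangle$ are uniform and pairwise independent. For this $j$,

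$$\mathbb E_xw=\tfrac12,\qquad\mathbb E_xw^2=\tfrac14+\tfrac14\sum_u\beta_u^2\le\tfrac12-\frac1{8h}.$$

On $[0,1]$ we have $\sqrt w-w=\sqrt w\,(1-w)/(1+\sqrt w)\ge w(1-w)/2$. Thus $\mathbb E_x\sqrt w\ge\frac12+\frac1{16h}$ for this $j$. For every other index, $\mathbb E_x\sqrt w\ge\mathbb E_xw=\frac12$. Averaging over the indices gives

$$\mathbb E\sqrt w\ge\frac12+\frac1{16h^2}.$$

*Separation.* By (9) and $L=2n/h$, the optimal values in the two cases lie on opposite sides of an explicit interval of length at least

$$\frac1K\Big(\frac{\sqrt n}{30\,h^{5/2}}-1\Big).$$

An estimate with error below one third of this length decides the clique problem. In case (a), this holds for some $N$ polynomial in $h$, which gives a polynomial-time algorithm. In case (b), it holds for some $N$ computable from $h$ alone, which gives a fixed-parameter algorithm. ■
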